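\documentclass[conference,letterpaper,onecolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{\bfseries Theorem}
\newtheorem{lemma}{\bfseries Lemma}
\newtheorem{proposition}{\bfseries Proposition}
\newtheorem{corollary}{\bfseries Corollary}
\newtheorem{definition}{\bfseries Definition}
\newtheorem{remark}{\bfseries Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cF}{\mathcal{F}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Cov}{Cov}

\begin{document}

\title{An Entropy Power Inequality at Every Rate for Balanced Sums under Perfect Realism}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We prove a sharp entropy power inequality (EPI) for the rate-distortion-perception function under perfect realism (PR-RDPF) and mean squared error. Let $L_\epsilon(X)$ be the Lagrangian of this function, which is the entropic optimal transport cost from a source to itself. For independent random vectors with finite second moments, in any dimension, we show that $L_\epsilon(\sum_i a_iX_i)\ge\sum_i a_i^2L_\epsilon(X_i)$ for every $\epsilon>0$, provided that $\sum_i a_i^2=1$ and $\sum_i a_i^4\le 1/4$. Equality holds exactly for Gaussian vectors with a common covariance. In particular, a normalized sum of $n$ i.i.d.\ vectors is at least as hard to compress as a normalized sum of $k$ of them, at every distortion level, whenever $n\ge4k$. The proof rests on a strengthening of Stam's inequality in Gaussian noise, in which the noise variances given to the summands add in quadrature. For i.i.d.\ centrally symmetric summands, the EPI holds without the condition $\sum_i a_i^4\le1/4$. Whether that condition can always be removed is left open.
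\end{abstract}

\section{Introduction}

A lossy code has \emph{perfect realism} if its reconstruction is distributed like the source. With unlimited common randomness, the least rate of such a code is given by the perfect-realism rate-distortion-perception function (PR-RDPF) \cite{li,saldi,blau}. Serra, Stavrou and Kountouris \cite{serra} linked this function to entropic optimal transport (EOT), estimated it for several sources of equal variance, and derived a Shannon lower bound (SLB) under mean squared error (MSE). Their bound says that the PR-RDPF of a source $X$ lies at most $h(X^*)-h(X)$ below that of the Gaussian source $X^*$ with the same covariance. Recently, Zou, Chen, \"Ozg\"ur and Wang \cite{zou} proved that it never lies above the Gaussian curve.

The gap to the Gaussian curve is therefore a measure of non-Gaussianity at a prescribed resolution, and it is finite even for discrete sources. For differential entropy, Gaussian extremality is the endpoint of a stronger fact: adding independent variables makes them more Gaussian. This is expressed by the entropy power inequality (EPI) \cite{stam,lieb} and by the monotonicity of entropy along the central limit theorem (CLT) \cite{abbn,madiman,tulino}. We ask whether the same is true at a \emph{finite rate}. Is a normalized sum of independent sources harder to compress than its summands?

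The SLB and the classical EPI do not answer this question. The SLB loses accuracy away from high resolution, it is vacuous for sources without a density, and the summands need an upper bound. Earlier links between EOT and entropy inequalities \cite{bai,wang} bound the transport cost in terms of the entropies of the marginals. We know of no earlier EPI for the PR-RDPF itself.

\subsection{Contributions}
All results concern MSE distortion and sources in $\R^d$ with finite second moments. No density is assumed.

{\bf (i)} We prove an EPI for the Lagrangian of the PR-RDPF, at every value of the multiplier, for weights with $\sum_i a_i^2=1$ and $\sum_i a_i^4\le1/4$. We also determine the equality cases (Theorem~\ref{th:epi}). It follows that the perfect-realism distortion-rate function is superadditive at any rate where the slopes of the summands' curves are balanced in the same sense (Corollary~\ref{cor:rate}).
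{\bf (ii)} We show that the PR-RDPF of a normalized i.i.d.\ sum does not decrease when the number of terms grows by a factor of at least four (Theorem~\ref{th:clt}). Gaussian extremality of the PR-RDPF \cite{zou} is a limiting case.
{\bf (iii)} We remove the balance condition for i.i.d.\ centrally symmetric summands (Proposition~\ref{prop:sym}).
{\bf (iv)} As the main tool, we strengthen the Stam and Madiman--Barron inequalities for sources observed in Gaussian noise (Theorem~\ref{th:stam}). This result needs no balance condition.

\subsection{Notation}
A \emph{source} is a random vector with $\E\|X\|^2<\infty$, and Gaussian sources may be degenerate. We write $X'\sim X$ for equality in law. The letter $N$, with or without indices, denotes a standard Gaussian vector independent of the sources. The symbols $\preceq$ and $\prec$ refer to the Loewner order, and $I$ is the identity matrix. Mutual information $I(\cdot\,;\cdot)$ and differential entropy $h(\cdot)$ are in nats. The quadratic Wasserstein distance is $W_2$.

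\section{Preliminaries}

\subsection{PR-RDPF and entropic self-transport}

A \emph{self-coupling} of $X$ is a pair $(X,X')$ with $X'\sim X$.

\begin{definition}(PR-RDPF) For $D>0$ and $R\ge0$, let
\begin{align*}
R_X(D)&=\inf\{I(X;X'):\ X'\sim X,\ \E\|X-X'\|^2\le D\},\\
D_X(R)&=\inf\{\E\|X-X'\|^2:\ X'\sim X,\ I(X;X')\le R\}.
\end{align*}
\end{definition}

\begin{definition}(Entropic self-transport) For $\epsilon>0$, let
\begin{align*}
L_\epsilon(X)=\inf_{X'\sim X}\big\{\E\|X-X'\|^2+\epsilon I(X;X')\big\},
\qquad \ell(X)=\tfrac12L_2(X).
\end{align*}
\end{definition}

The next lemma collects elementary properties. Part (a) is the Lagrangian correspondence used in \cite[Theorem 1]{serra}.

\begin{lemma}\label{lem:basic}
\emph{(a)} $L_\epsilon(X)=\inf_{D>0}\{D+\epsilon R_X(D)\}=\inf_{R\ge0}\{D_X(R)+\epsilon R\}$. If $R_X(D)>0$, then $L_\epsilon(X)=D+\epsilon R_X(D)$ for some $\epsilon>0$.

\emph{(b)} $L_\epsilon$ is invariant under isometries, and $L_{c^2\epsilon}(cX)=c^2L_\epsilon(X)$ for $c\ne0$.

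\emph{(c)} $|L_\epsilon(X)^{1/2}-L_\epsilon(Y)^{1/2}|\le2W_2(X,Y)$.
\end{lemma}
\begin{IEEEproof} See Appendix \ref{app:basic}. \end{IEEEproof}

\subsection{Gaussian channels}

For a matrix $\Gamma\succeq0$, define the mutual information and the minimum mean squared error (MMSE) matrix
\begin{align*}
\cI_X(\Gamma)=I(X;\Gamma^{1/2}X+N),\qquad
M_X(\Gamma)=\E\,\Cov(X\mid\Gamma^{1/2}X+N).
\end{align*}
We use the following standard facts \cite{gsv,palomar,gwsv}. First, $0\le \cI_X(\Gamma)\le\frac12\log\det(I+\Gamma\Cov X)$. Second, $M_X(s\Gamma)\to\Cov X$ as $s\downarrow0$. Third, for $\Gamma\succ0$, the I-MMSE relation reads
\begin{align}
\nabla\cI_X(\Gamma)=\tfrac12M_X(\Gamma),\qquad
\cI_X(\Gamma)=\frac12\int_0^1\tr\big(\Gamma M_X(s\Gamma)\big)\,ds.\label{eq:immse}
\end{align}

For $T\succ0$, the vector $W=X+T^{1/2}N$ has a smooth positive density $p_W$. Its score is
\begin{align}
\rho=\nabla\log p_W(W)=-T^{-1}\,\E[W-X\mid W].\label{eq:score}
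\end{align}
Its Fisher information matrix $J_X(T)=\E\rho\rho^\top$ satisfies $0\prec J_X(T)\preceq T^{-1}$.

\begin{definition}(Equivalent covariance) For $T\succ0$, let $V_X(T)=J_X(T)^{-1}-T\succeq0$.
\end{definition}

By \eqref{eq:score}, $M_X(T^{-1})=T-TJ_X(T)T$. Equivalently,
\begin{align}
M_X(T^{-1})=\Phi_T\big(V_X(T)\big),\qquad \Phi_T(V)\triangleq T-T(V+T)^{-1}T.\label{eq:MV}
\end{align}
The map $\Phi_T$ is concave in the Loewner order. If $V$ is singular, so is $\Phi_T(V)$, and otherwise $\Phi_T(V)=(V^{-1}+T^{-1})^{-1}$. Thus $V_X(T)$ is the covariance of the Gaussian source that has the same MMSE matrix as $X$ in noise of covariance $T$. For invertible $B$,
\begin{align}
V_{BX}(BTB^\top)=B\,V_X(T)B^\top.\label{eq:Vscale}
\end{align}

\section{Main Results}

We first state the EPI and its consequences, and then the results from which it follows.

\subsection{EPI for the PR-RDPF}

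\begin{theorem}(EPI for balanced sums)\label{th:epi}
Let $X_1,\dots,X_n$ be independent sources in $\R^d$, and let $a_1,\dots,a_n$ be nonzero real numbers with
\begin{align}
\sum_{i=1}^n a_i^2=1,\qquad \sum_{i=1}^n a_i^4\le\frac14.\label{eq:balance}
\end{align}
Then, for every $\epsilon>0$,
\begin{align}
L_\epsilon\Big(\sum_{i=1}^n a_iX_i\Big)\ \ge\ \sum_{i=1}^n a_i^2\,L_\epsilon(X_i).\label{eq:epi}
\end{align}
For any given $\epsilon$, equality holds if and only if the $X_i$ are Gaussian with a common covariance matrix.
\end{theorem}
\begin{IEEEproof} See Appendix \ref{app:main}. \end{IEEEproof}

Condition \eqref{eq:balance} restricts only the weights, and it holds for equal weights when $n\ge4$. In terms of rate and distortion, the theorem gives the following.

\begin{corollary}\label{cor:rate}
Let $X_1,\dots,X_n$ be independent sources in $\R^d$.

\emph{(a)} If each $X_i\sim X$ and \eqref{eq:balance} holds, then $R_{\sum_i a_iX_i}(D)\ge R_X(D)$ for all $D>0$. The inequality is strict if $X$ is not Gaussian and $R_X(D)>0$.

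\emph{(b)} Fix $R>0$, and let $-\epsilon_i<0$ be a subgradient of $D_{X_i}$ at $R$. If $\sum_i\epsilon_i^2\le\frac14(\sum_i\epsilon_i)^2$, then
\begin{align}
D_{X_1+\dots+X_n}(R)\ \ge\ D_{X_1}(R)+\dots+D_{X_n}(R).\label{eq:shannon}
\end{align}
\end{corollary}
\begin{IEEEproof} See Appendix \ref{app:main}. \end{IEEEproof}

\begin{remark}(On Theorem \ref{th:epi})
For sufficiently regular densities, $L_\epsilon(X)/\epsilon+\frac d2\log(\pi\epsilon)\to h(X)$ as $\epsilon\downarrow0$ \cite{conforti}. In that limit, \eqref{eq:epi} becomes Lieb's form of the EPI, $h(\sum_i a_iX_i)\ge\sum_i a_i^2h(X_i)$, for the weights \eqref{eq:balance}. Inequality \eqref{eq:shannon} corresponds to Shannon's form, with the distortion at rate $R$ in the role of the entropy power.
\end{remark}

\begin{theorem}(Growth along the CLT)\label{th:clt}
Let $X_1,X_2,\dots$ be i.i.d.\ copies of a source $X$, and let $U_n=(X_1+\dots+X_n)/\sqrt n$. If $n\ge4k$, then
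\begin{align*}
L_\epsilon(U_n)\ge L_\epsilon(U_k)\ \text{ for all }\epsilon>0,\qquad
R_{U_n}(D)\ge R_{U_k}(D)\ \text{ for all }D>0.
\end{align*}
If $X$ is not Gaussian, the first inequality is strict, and so is the second whenever $R_{U_k}(D)>0$.
\end{theorem}
\begin{IEEEproof} See Appendix \ref{app:main}. \end{IEEEproof}

\begin{remark}(Gaussian extremality)
For centered $X$, the sums $U_n$ converge in $W_2$ to the Gaussian source $X^*$. Theorem~\ref{th:clt} and Lemma~\ref{lem:basic}(c) give
\[
L_\epsilon(X)\le L_\epsilon(U_4)\le L_\epsilon(U_{16})\le\dots\longrightarrow L_\epsilon(X^*).
\]
The two ends of this chain recover the inequality $R_X\le R_{X^*}$ of \cite{zou}, together with its strictness for non-Gaussian sources.
\end{remark}

For symmetric laws, a rotation argument that is familiar for differential entropy removes the balance condition.

\begin{proposition}(Symmetric summands)\label{prop:sym}
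Let $X_1,\dots,X_n$ be i.i.d.\ copies of a source $X$ with $X-\E X\sim \E X-X$, and let $\sum_i a_i^2=1$. Then $L_\epsilon(\sum_i a_iX_i)\ge L_\epsilon(X)$ for all $\epsilon>0$, and $R_{\sum_i a_iX_i}(D)\ge R_X(D)$ for all $D>0$.
\end{proposition}
\begin{IEEEproof} See Appendix \ref{app:sym}. \end{IEEEproof}

\begin{remark}(What remains open)
We do not prove \eqref{eq:epi} for arbitrary laws and arbitrary weights. In particular, two or three i.i.d.\ summands with an asymmetric law are not covered. We know of no counterexample, and we conjecture that the condition $\sum_i a_i^4\le1/4$ is unnecessary.
\end{remark}

\subsection{Stam's Inequality in Gaussian Noise}

Applied to noisy summands, the matrix form of Stam's inequality gives $V_{\sum_iX_i}(T)\succeq\sum_iV_{X_i}(u_iT)$ when $\sum_iu_i=1$. The noise is divided among the summands. We show that much of it can be used more than once: it suffices that $\sum_iu_i^2\le1$. We state the result for subset sums, as in \cite{madiman}.

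\begin{theorem}(Noise variances add in quadrature)\label{th:stam}
Let $X_1,\dots,X_n$ be independent sources in $\R^d$. Put $S=\sum_{i=1}^nX_i$, and $S_A=\sum_{i\in A}X_i$ for nonempty $A\subseteq\{1,\dots,n\}$. Let $\beta_A\ge0$ and $u_A\in(0,1]$ satisfy
\begin{align}
\sum_{A\ni i}\beta_A\le1\ \text{ for each } i,\qquad \sum_A\beta_Au_A^2\le1.\label{eq:frac}
\end{align}
Then, for every $T\succ0$,
\begin{align}
V_S(T)\ \succeq\ \sum_A\beta_A\,V_{S_A}(u_AT).\label{eq:stam}
\end{align}
\end{theorem}
\begin{IEEEproof} See Appendix \ref{app:stam}. \end{IEEEproof}

The proof combines two known expansions. One is the Hoeffding decomposition in the summands \cite{efron}, which underlies \cite{madiman}. The other is the Hermite expansion, brought to score functions by Brown \cite{brown} and applied here to the channel noise. The improvements of Stam's inequality in \cite{jb,johnson} require a Poincar\'e inequality or a spectral gap, whereas \eqref{eq:stam} holds for all sources.

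\begin{remark}(On Theorem \ref{th:stam})
For nondegenerate scalar i.i.d.\ summands, \eqref{eq:stam} with $u_i=n^{-1/2}$ reads
\begin{align*}
\frac1{M_{U_n}(\gamma)}-\gamma\ \le\ \frac1{M_X(\gamma/\sqrt n)}-\frac{\gamma}{\sqrt n},\qquad\gamma>0.
\end{align*}
The classical inequality has $1$ in place of $\sqrt n$, and no number larger than $\sqrt n$ works. Indeed, for a bounded standardized $X$, the low-SNR expansion in \cite{gwsv} gives $1/M_X(\gamma)-\gamma=1+\frac12(\E X^3)^2\gamma^2+O(\gamma^3)$, while $(\E U_n^3)^2=(\E X^3)^2/n$.
\end{remark}

\subsection{From MMSE to the PR-RDPF}

We now bound $\ell$ on both sides by Gaussian-channel quantities. Both bounds can be made exact for Gaussian sources, as a sharp EPI requires.

\begin{lemma}(Smoothed SLB)\label{lem:lower}
For every source $X$ in $\R^d$ and every $G\succ0$,
\begin{align}
\ell(X)\ \ge\ \cI_X(2G)+\tr(I-G^{-1})-\log\det G.\label{eq:lower}
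\end{align}
\end{lemma}
\begin{IEEEproof} See Appendix \ref{app:lower}. \end{IEEEproof}

The upper bound uses posterior sampling from a Gaussian observation, which is the coupling of \cite{zou}. We estimate its mutual information through the whole MMSE curve.

\begin{lemma}(Posterior sampling)\label{lem:upper}
Let $Y_1,\dots,Y_m$ be sources in $\R^d$, let $p_j>0$ sum to one, and suppose that $\Sigma\triangleq\sum_jp_j\Cov Y_j\succ0$. For $G\succ0$ and $s\in[0,1]$, put $M_s=\sum_jp_jM_{Y_j}(sG)$ and $\Delta=M_1$. Then $M_s\succeq\Delta\succ0$, the matrix $M_s^{-1}-sG$ is nondecreasing in $s$, and
\begin{align}
\sum_jp_j\,\ell(Y_j)\ \le\ \tr\Delta+\frac12\int_0^1\tr\Big(G\big[M_s-(2\Delta^{-1}-M_s^{-1})^{-1}\big]\Big)\,ds.\label{eq:upper}
\end{align}
\end{lemma}
\begin{IEEEproof} See Appendix \ref{app:upper}. \end{IEEEproof}

The lower bound involves signal-to-noise ratios up to $2G$, and the upper bound only those up to $G$. The next theorem shows that an ordering of equivalent covariances with this margin of two implies an ordering of the PR-RDPF Lagrangians.

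\begin{theorem}(Comparison principle)\label{th:compare}
Let $Y_j$ and $p_j$ be as in Lemma~\ref{lem:upper}, and let $S$ be a source in $\R^d$ with
\begin{align}
V_S(T)\ \succeq\ \sum_jp_jV_{Y_j}(2T)\qquad\text{for all }T\succ0.\label{eq:hyp}
\end{align}
Then $L_\epsilon(S)\ge\sum_jp_jL_\epsilon(Y_j)$ for every $\epsilon>0$. If equality holds for some $\epsilon$, then every $Y_j$ is Gaussian with covariance $\Sigma$.
\end{theorem}
\begin{IEEEproof} See Appendix \ref{app:compare}. \end{IEEEproof}

Theorem~\ref{th:stam} supplies the factor of two in \eqref{eq:hyp} when $\sum_i(2a_i^2)^2\le1$. This is the origin of condition \eqref{eq:balance}.

\begin{remark}(Relation to the SLB of \cite{serra})
Let $X$ have a density, and let $X^*$ be Gaussian with the same mean and covariance. Taking $S=Y_1=X^*$ in Appendix~\ref{app:compare} shows that \eqref{eq:lower} is an equality for $X^*$ at the matrix $G$ chosen there. Hence
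\[
\ell(X)\ge\ell(X^*)-\big[\cI_{X^*}(2G)-\cI_X(2G)\big].
\]
The bracket is the relative entropy between the two channel outputs, so it is at most $h(X^*)-h(X)$. By Lemma~\ref{lem:basic}, this recovers the bound $R_X\ge R_{X^*}+h(X)-h(X^*)$ of \cite[Theorem 6]{serra}.
\end{remark}

\section{Examples}

\subsubsection*{Scalar Case}
The non-Gaussian scalar sources evaluated in \cite{serra} are Laplace, uniform and exponential. The first two are symmetric. By Proposition~\ref{prop:sym}, no unit-norm linear combination of their i.i.d.\ samples is easier to compress than one sample. The exponential source is skewed, and here Corollary~\ref{cor:rate}(a) applies. For instance, the rows of the orthonormal discrete cosine transform of length $n\ge8$ satisfy $\sum_ia_i^4\le\max_ia_i^2\le 2/n\le1/4$. Each transform coefficient of an i.i.d.\ exponential block therefore has a strictly larger PR-RDPF than one sample, wherever the latter is positive.

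\subsubsection*{Vector Case}
Let $(Z_t)$ be a square-integrable L\'evy process in $\R^d$, such as a vector of correlated Poisson counts. Then $R_{Z_t/\sqrt t}(D)\ge R_{Z_s/\sqrt s}(D)$ for all $D>0$ and $t\ge4s>0$. For rational $t/s$ this is Theorem~\ref{th:clt}, and the general case follows from Lemma~\ref{lem:basic}. For counts, the classical EPI and the SLB of \cite{serra} give no information.

\appendices

\section{Proof of Lemma \ref{lem:basic}}\label{app:basic}

The two formulas in (a), and part (b), follow from the definitions. The function $R_X$ is convex because mutual information is convex on couplings with fixed marginals. It is finite on $(0,\infty)$, since a posterior sample given $\sqrt\gamma X+N$ has distortion at most $2d/\gamma$ and information at most $\cI_X(\gamma I)$. It vanishes for $D\ge2\tr\Cov X$. Hence, wherever $R_X(D)>0$, it has a strictly negative subgradient $-1/\epsilon$. This proves (a).

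For (c), take a self-coupling $(X,X')$ and pass $X$ and $X'$ independently through the kernel of a $W_2$-optimal coupling of $X$ and $Y$. The result is a self-coupling $(Y,Y')$ with $I(Y;Y')\le I(X;X')$ and
\[
(\E\|Y-Y'\|^2)^{1/2}\le(\E\|X-X'\|^2)^{1/2}+2W_2(X,Y).
\]
Thus $L_\epsilon(Y)^{1/2}\le L_\epsilon(X)^{1/2}+2W_2(X,Y)$. Exchanging $X$ and $Y$ finishes the proof.

\section{Proof of Theorem \ref{th:stam}}\label{app:stam}

By \eqref{eq:Vscale}, we may take $T=I$. Let $\rho=-\E[N\mid S+N]$ be the score of $S+N$, and let $J=J_S(I)$. Then
\begin{align}
\E\rho=0,\qquad \E\rho\rho^\top=J,\qquad \E\rho N^\top=-J.\label{eq:rho}
\end{align}

\paragraph*{\bf Projecting the score}
Let $N'$ be an independent standard Gaussian vector, and put
\[
Z_A=u_AN+\sqrt{u_A(1-u_A)}\,N',\qquad g_A=\E[\rho\mid (X_i)_{i\in A},Z_A].
\]
The vector $Z_A$ has covariance $u_AI$ and is independent of $N-Z_A$. In the decomposition
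\[
S+N=(S_A+Z_A)+(S-S_A+N-Z_A),
\]
the second term is independent of $((X_i)_{i\in A},Z_A)$. Hence $g_A$ is a function of $S_A+Z_A$.

By \eqref{eq:score}, the score of $S_A+Z_A$ is $\rho_A=-u_A^{-1}\E[Z_A\mid S_A+Z_A]$. Therefore
\[
\E g_A\rho_A^\top=-u_A^{-1}\E g_AZ_A^\top=-u_A^{-1}\E\rho Z_A^\top=-\E\rho N^\top=J.
\]
The second-moment matrix of $(g_A,\rho_A)$ is positive semidefinite. Its Schur complement gives $\E g_Ag_A^\top\succeq J\,J_{S_A}(u_AI)^{-1}J$, that is,
\begin{align}
J\,V_{S_A}(u_AI)\,J\ \preceq\ \E g_Ag_A^\top-u_AJ^2.\label{eq:CR}
\end{align}

\paragraph*{\bf Orthogonal expansion}
For $B\subseteq\{1,\dots,n\}$, let $\mathcal H_B$ be the space of square-integrable functions of $(X_i)_{i\in B}$ that have zero mean in each of these variables separately. The space $\mathcal H_\emptyset$ consists of the constants. Let $\mathcal W_k$ be the span of the Hermite polynomials of total degree $k$ in $N$. By independence, $L^2(X_1,\dots,X_n,N)$ is the orthogonal sum of the spaces $\mathcal H_B\otimes\mathcal W_k$.

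Expand $\rho=\sum_{B,k}\rho_{B,k}$ coordinatewise, and put $C_{B,k}=\E\rho_{B,k}\rho_{B,k}^\top\succeq0$. By \eqref{eq:rho}, $\rho_{\emptyset,0}=0$ and $\rho_{\emptyset,1}=-JN$. Hence
\[
C_{\emptyset,0}=0,\qquad C_{\emptyset,1}=J^2,\qquad\sum_{B,k}C_{B,k}=J.
\]
Conditioning on $(X_i)_{i\in A}$ annihilates $\mathcal H_B$ unless $B\subseteq A$. The standard Gaussian vectors $N$ and $Z_A/\sqrt{u_A}$ have cross-covariance $\sqrt{u_A}\,I$. By Mehler's formula, a Hermite polynomial $H$ of degree $k$ satisfies $\E[H(N)\mid Z_A]=u_A^{k/2}H(Z_A/\sqrt{u_A})$. It follows that
\[
\E g_Ag_A^\top=\sum_{B\subseteq A}\sum_{k\ge0}u_A^kC_{B,k}.
\]
The term with $(B,k)=(\emptyset,1)$ equals $u_AJ^2$, which is exactly the term subtracted in \eqref{eq:CR}. Summing over $A$, we obtain
\begin{align*}
J\Big(\sum_A\beta_AV_{S_A}(u_AI)\Big)J
\ \preceq\ \sum_{k\ge2}\Big(\sum_A\beta_Au_A^k\Big)C_{\emptyset,k}
+\sum_{B\neq\emptyset}\sum_{k\ge0}\Big(\sum_{A\supseteq B}\beta_Au_A^k\Big)C_{B,k}.
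\end{align*}
By \eqref{eq:frac} and $u_A\le1$, each coefficient on the right is at most one. The right side is therefore at most $J-J^2=JV_S(I)J$. Multiplying by $J^{-1}$ on both sides gives \eqref{eq:stam}.

\section{Proof of Lemma \ref{lem:lower}}\label{app:lower}

Every source is an $L^2$ limit of finitely supported ones. Along such a sequence $\ell$ converges, by Lemma~\ref{lem:basic}(c), and $\cI_X(2G)$ is lower semicontinuous. We may therefore assume that $X$ takes finitely many values $x_i$, with probabilities $\mu_i>0$.

We use the positive definiteness of the self-transport kernel, as in \cite{feydy}, and realize it in Bargmann's space of entire functions \cite{bargmann}.

\paragraph*{\bf The optimal self-coupling}
The function
\[
w\mapsto\sum_{i,j}\mu_i\mu_je^{x_i\cdot x_j+w_i+w_j}-2\sum_i\mu_iw_i
\]
is at least $\sum_i(\mu_i^2e^{2w_i}-2\mu_iw_i)$, so it has a minimizer $w$. Define
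\[
f(z)=\sum_j\mu_je^{w_j+x_j\cdot z},\qquad z\in\mathbb C^d.
\]
Stationarity gives $e^{w_i}f(x_i)=1$ for all $i$. Hence $P^*_{ij}=\mu_i\mu_je^{x_i\cdot x_j}/(f(x_i)f(x_j))$ is the law of a self-coupling. The relative entropy of any self-coupling with respect to $P^*$ equals
\[
I(X;X')-\E[X\cdot X']+2\E\log f(X).
\]
This is nonnegative and vanishes at $P^*$. Since $\frac12\E\|X-X'\|^2=\E\|X\|^2-\E[X\cdot X']$, we get
\begin{align}
\ell(X)=\E\|X\|^2-2\E\log f(X).\label{eq:fock}
\end{align}

\paragraph*{\bf Complex smoothing}
Let $\nu$ be the probability measure on $\mathbb C^d$ with density $\pi^{-d}e^{-\|z\|^2}$. For $a,b\in\R^d$, a Gaussian integral gives
\begin{align}
\int e^{a\cdot z}\,\overline{e^{b\cdot z}}\,d\nu(z)=e^{a\cdot b}.\label{eq:kernel}
\end{align}
Consequently, $\int|f|^2d\nu=\sum_{i,j}P^*_{ij}=1$.

Let $W=(2G)^{-1/2}(N_1+\mathrm iN_2)$, with $N_1,N_2$ independent, and put $Z=X+W$. For fixed $x$ and $v$, the function $\zeta\mapsto\log|f(x+\zeta v)|$ is subharmonic on $\mathbb C$. Its value at $0$ is thus at most its mean over the unit circle. The law of $W$ is invariant under multiplication by complex numbers of modulus one, so
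\[
\E\log f(X)\le\E\log|f(Z)|.
\]
The averaging is legitimate because $\log^+|f|$ has at most linear growth. Since $|f|^2\nu$ is a probability measure, Gibbs' inequality gives
\[
2\E\log|f(Z)|\ \le\ D_{\mathrm{KL}}(P_Z\|\nu)=-h(Z)+d\log\pi+\E\|X\|^2+\tr G^{-1}.
\]
The real and imaginary parts of $Z$ are independent, so
\[
h(Z)=\cI_X(2G)+d\log(\pi e)-\log\det G.
\]
Substituting the last three displays into \eqref{eq:fock} proves \eqref{eq:lower}.

\section{Proof of Lemma \ref{lem:upper}}\label{app:upper}

Let $Q$ be an index with law $(p_j)$, and let $Y\sim Y_j$ given $Q=j$. Then $M_s$ is the error covariance for estimating $Y$ from $Q$ and $(sG)^{1/2}Y+N$.

\paragraph*{\bf Properties of $M_s$}
Given $Q=j$, the posterior law of $Y$ is equivalent to its prior law. Thus $v^\top M_sv=0$ implies $v^\top\Sigma v=0$, and so $M_s\succ0$.

Let $0\le s<s'$. An observation at level $s'G$ is a sufficient statistic for two conditionally independent observations at levels $sG$ and $(s'-s)G$. After the first, the error has covariance $M_s$. Estimating this error linearly from the second leaves the covariance $(M_s^{-1}+(s'-s)G)^{-1}$. The conditional mean does at least as well, so
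\[
M_{s'}^{-1}\succeq M_s^{-1}+(s'-s)G.
\]
This is the stated monotonicity, and it implies $M_s\succeq\Delta$.

\paragraph*{\bf The coupling}
Fix an integer $k\ge1$, and put $C=(G/k)^{1/2}$. Let $\xi_l=CY+N_l$ for $l=1,\dots,k$, with independent noises. Write $\xi=(\xi_1,\dots,\xi_k)$ and $\cF_l=\sigma(Q,\xi_1,\dots,\xi_l)$. The error covariance of $Y$ given $\cF_l$ is $M_{l/k}$.

Let $Y'$ be a conditionally independent copy of $Y$ given $\cF_k$. The law of $(Q,\xi,Y,Y')$ is invariant under the exchange of $Y$ and $Y'$. Given $Q=j$, the pair $(Y,Y')$ is a self-coupling of $Y_j$. Also $\E(Y'-Y)(Y'-Y)^\top=2\Delta$. Hence
\begin{align}
\sum_jp_j\ell(Y_j)\le\tr\Delta+I(Y;Y'\mid Q).\label{eq:u1}
\end{align}
By conditional independence, $I(Y';\xi\mid Q)=I(Y';\xi,Y\mid Q)$. The chain rule then gives
\begin{align}
I(Y;Y'\mid Q)=I(Y';\xi\mid Q)-\sum_{l=0}^{k-1}I(Y';N_{l+1}\mid Y,\cF_l).\label{eq:u2}
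\end{align}
By the exchange symmetry and \eqref{eq:immse}, $I(Y';\xi\mid Q)=\frac12\int_0^1\tr(GM_s)\,ds$. In particular, all terms in \eqref{eq:u2} are finite.

\paragraph*{\bf The subtracted terms}
Fix $l$, and write
\[
M=M_{l/k},\qquad e=Y-\E[Y\mid\cF_l],\qquad e'=Y'-\E[Y\mid\cF_l],\qquad e_\pm=e'\pm e.
\]
The exchange of $Y$ and $Y'$ fixes $e_+$ and changes the sign of $e_-$. Both $e$ and $e'$ have covariance $M$. Therefore
\[
\E e_+e_-^\top=0,\qquad\E e_-e_-^\top=2\Delta,\qquad\E e_+e_+^\top=4M-2\Delta.
\]
The noise $N_{l+1}$ is independent of $(Y,\cF_l)$, so $\E N_{l+1}e^\top=0$. The exchange sends $N_{l+1}=\xi_{l+1}-CY$ to $N_{l+1}-Ce_-$, and it sends $e$ to $e'$. Hence $\E N_{l+1}{e'}^\top=C\,\E e_-{e'}^\top=C\Delta$, and
\[
\E N_{l+1}e_+^\top=\E N_{l+1}e_-^\top=C\Delta.
\]
Let $\hat N$ be the linear least-squares estimate of $N_{l+1}$ from $(e_+,e_-)$. Then
\begin{align*}
\E\|\hat N\|^2=\frac1{2k}\tr\Big(G\big[\Delta+\Delta(2M-\Delta)^{-1}\Delta\big]\Big)
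=\frac1k\tr\Big(G\,(2\Delta^{-1}-M^{-1})^{-1}\Big).
\end{align*}
The second equality holds because the bracket equals $\Delta(2M-\Delta)^{-1}2M$, whose inverse is $\Delta^{-1}-(2M)^{-1}$.

The estimate $\hat N$ is a function of $(Y,Y',\cF_l)$. Comparison with the unit-covariance Gaussian density centered at $\hat N$ gives
\[
h(N_{l+1}\mid Y,Y',\cF_l)\le\tfrac d2\log(2\pi)+\tfrac12\E\|N_{l+1}-\hat N\|^2=h(N_{l+1})-\tfrac12\E\|\hat N\|^2.
\]
Therefore
\[
I(Y';N_{l+1}\mid Y,\cF_l)\ \ge\ \frac1{2k}\tr\Big(G\,(2\Delta^{-1}-M_{l/k}^{-1})^{-1}\Big).
\]
Summing over $l$ gives a Riemann sum of a bounded monotone function of $s$. Inserting it in \eqref{eq:u1}--\eqref{eq:u2} and letting $k\to\infty$ proves \eqref{eq:upper}.

\section{Proof of Theorem \ref{th:compare}}\label{app:compare}

Hypothesis \eqref{eq:hyp} is preserved when all sources are multiplied by the same nonzero constant. By Lemma~\ref{lem:basic}(b), it suffices to take $\epsilon=2$ and to work with $\ell$.

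\paragraph*{\bf Choice of $G$}
On the set $G\succ0$, consider the function
\[
G\mapsto2\sum_jp_j\cI_{Y_j}(G)+\log\det G-\tr G.
\]
Its first term lies between $0$ and $\log\det(I+cG)$ for some constant $c$. The function therefore tends to $-\infty$ when an eigenvalue of $G$ tends to $0$ or to $\infty$, so it has a maximizer $G$. Define $M_s$ and $\Delta$ for this $G$ as in Lemma~\ref{lem:upper}. By \eqref{eq:immse}, stationarity reads
\begin{align}
\Delta=I-G^{-1}.\label{eq:stat}
\end{align}
Since $\Delta\succ0$, we have $G\succ I$. Put
\[
K=(G^{1/2}\Delta G^{1/2})^{-1}=(G-I)^{-1},\qquad
\Theta_s=(G^{1/2}M_sG^{1/2})^{-1}-sI.
\]
By Lemma~\ref{lem:upper}, $\Theta_s$ is nondecreasing, with $\Theta_0\succ0$ and $\Theta_1=K-I$. The bound \eqref{eq:upper} becomes
\begin{align}
\sum_jp_j\ell(Y_j)\le\tr\Delta+\frac12\int_0^1\tr\big[(\Theta_s+sI)^{-1}-(2K-\Theta_s-sI)^{-1}\big]\,ds.\label{eq:c1}
\end{align}

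\paragraph*{\bf Lower bound for $S$}
Fix $s\in(0,1]$, and let $T=(sG)^{-1}$ and $\tilde V=\sum_jp_jV_{Y_j}(T)$. By \eqref{eq:MV} and concavity, $0\prec M_s\preceq\Phi_T(\tilde V)$. Hence $\tilde V\succ0$ and $\tilde V^{-1}\preceq M_s^{-1}-sG$. Hypothesis \eqref{eq:hyp} gives $V_S(T/2)\succeq\tilde V$. Using \eqref{eq:MV} again,
\[
M_S(2sG)^{-1}=V_S(T/2)^{-1}+2sG\ \preceq\ M_s^{-1}+sG.
\]
By \eqref{eq:immse}, it follows that
\[
\cI_S(2G)=\int_0^1\tr\big(GM_S(2sG)\big)\,ds\ \ge\ \int_0^1\tr(\Theta_s+2sI)^{-1}\,ds.
\]
Moreover, $\log\det G=\log\det(I+K^{-1})=\int_0^1\tr(K+sI)^{-1}ds$. Lemma~\ref{lem:lower} and \eqref{eq:stat} now give
\begin{align}
\ell(S)\ge\tr\Delta+\int_0^1\tr\big[(\Theta_s+2sI)^{-1}-(K+sI)^{-1}\big]\,ds.\label{eq:c2}
\end{align}

\paragraph*{\bf Reduction to eigenvalues}
The matrices $\Theta_s$ and $K$ need not commute. Let $\tau_i(s)$ and $\kappa_i$ be their eigenvalues, both in decreasing order. By Weyl's monotonicity theorem, each $\tau_i$ is nondecreasing, with $\tau_i(0)>0$ and $\tau_i(1)=\kappa_i-1$.

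Lidskii's theorem \cite[Sec.~III.4]{bhatia} states that, for symmetric $A$ and $B$, the vector $\lambda^\downarrow(A)-\lambda^\downarrow(B)$ is majorized by the eigenvalues of $A-B$. We apply it to $A=2K$ and $B=\Theta_s+sI\preceq K$. Since $x\mapsto1/x$ is convex on $(0,\infty)$,
\[
\tr(2K-\Theta_s-sI)^{-1}\ \ge\ \sum_{i=1}^d\frac1{2\kappa_i-\tau_i(s)-s}.
\]
Subtracting \eqref{eq:c1} from \eqref{eq:c2}, we obtain
\begin{align}
\ell(S)-\sum_jp_j\ell(Y_j)\ \ge\ \sum_{i=1}^d\int_0^1\phi_{\kappa_i}\big(s,\tau_i(s)\big)\,ds,\label{eq:c3}
\end{align}
where
\[
\phi_\kappa(s,y)=\frac1{y+2s}-\frac1{\kappa+s}-\frac1{2(y+s)}+\frac1{2(2\kappa-y-s)}.
\]

\paragraph*{\bf The scalar inequality}
Fix $i$ and drop the index. Direct integration gives
\[
\int_0^1\phi_\kappa(s,\kappa-1)\,ds=\frac12\log\frac{\kappa+1}{\kappa-1}-\log\frac{\kappa+1}{\kappa}-\frac12\log\frac{\kappa}{\kappa-1}+\frac12\log\frac{\kappa+1}{\kappa}=0.
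\]
Write
\[
\phi_\kappa(s,\tau(s))=\phi_\kappa(s,\kappa-1)-\int_{\tau(s)}^{\kappa-1}\partial_y\phi_\kappa(s,y)\,dy.
\]
Since $\tau$ is nondecreasing, the set $\{s\in[0,1]:\tau(s)<y\}$ is an initial interval. Let $r=r(y)\le1$ be its length. The derivative $\partial_y\phi_\kappa$ is bounded on $[0,1]\times[\tau(0),\kappa-1]$, so Fubini's theorem gives
\begin{align}
\int_0^1\phi_\kappa(s,\tau(s))\,ds
&=\int_{\tau(0)}^{\kappa-1}\int_0^{r}\Big[\frac1{(y+2s)^2}-\frac1{2(y+s)^2}-\frac1{2(2\kappa-y-s)^2}\Big]ds\,dy\nonumber\\
&=\int_{\tau(0)}^{\kappa-1}\frac r2\Big[\frac1{(y+r)(y+2r)}-\frac1{(2\kappa-y-r)(2\kappa-y)}\Big]dy.\label{eq:c4}
\end{align}
For $y<\kappa-1$ we have $y+r<\kappa$. Hence $y+r<2\kappa-y-r$ and $y+2r<2\kappa-y$, and the last bracket is strictly positive. The right side of \eqref{eq:c3} is therefore nonnegative, which proves the inequality.

\paragraph*{\bf Equality}
Suppose that $\tau_i(s)<\kappa_i-1$ for some $i$ and some $s>0$. Then $r(y)\ge s$ on the interval $(\tau_i(s),\kappa_i-1)$, and \eqref{eq:c4} is strictly positive. Equality thus forces $\tr\Theta_s=\tr\Theta_1$ for all $s\in(0,1]$. As $\Theta_s\preceq\Theta_1$, this means $\Theta_s=\Theta_1$. Letting $s\downarrow0$ gives $\Delta=(\Sigma^{-1}+G)^{-1}$.

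Take $(Q,Y)$ as in Appendix~\ref{app:upper}, and put $W=Y+G^{-1/2}N$ and $b_j=\E Y_j$. The estimator
\[
b_Q+\Sigma(\Sigma+G^{-1})^{-1}(W-b_Q)
\]
has error covariance $(\Sigma^{-1}+G)^{-1}=\Delta$. It must therefore equal $\E[Y\mid Q,W]$ almost surely. By \eqref{eq:score}, the score function of $Y_j+G^{-1/2}N$ is $w\mapsto-(\Sigma+G^{-1})^{-1}(w-b_j)$. This vector is thus Gaussian with covariance $\Sigma+G^{-1}$. Dividing characteristic functions shows that $Y_j$ is Gaussian with covariance $\Sigma$.

\section{Proofs of Theorem \ref{th:epi}, Corollary \ref{cor:rate} and Theorem \ref{th:clt}}\label{app:main}

\paragraph*{\bf Theorem \ref{th:epi}}
Center the $X_i$, and put $S=\sum_ia_iX_i$ and $\Sigma=\sum_ia_i^2\Cov X_i$. If $\Sigma=0$, the claim is trivial. Otherwise, every $X_i$ lies in the range of $\Sigma$. Restricting to this subspace, we may assume $\Sigma\succ0$.

Apply Theorem~\ref{th:stam} to the summands $a_iX_i$, with $\beta_{\{i\}}=1$, $u_{\{i\}}=2a_i^2$, and $\beta_A=0$ for all other sets. By \eqref{eq:balance}, $\sum_iu_{\{i\}}^2\le1$, and in particular $u_{\{i\}}\le1$. Using \eqref{eq:Vscale},
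\[
V_S(T)\succeq\sum_iV_{a_iX_i}(2a_i^2T)=\sum_ia_i^2V_{X_i}(2T).
\]
Theorem~\ref{th:compare}, with $Y_i=X_i$ and $p_i=a_i^2$, gives \eqref{eq:epi} and the necessity of the equality condition. Conversely, if the $X_i$ are Gaussian with a common covariance, then $S$ and all the $X_i$ have the same law up to translation, and equality holds.

\paragraph*{\bf Corollary \ref{cor:rate}}
For (a), let $S=\sum_ia_iX_i$. There is nothing to prove if $R_X(D)=0$. Otherwise, choose $\epsilon$ as in Lemma~\ref{lem:basic}(a). Then
\begin{align}
D+\epsilon R_S(D)\ge L_\epsilon(S)\ge L_\epsilon(X)=D+\epsilon R_X(D),\label{eq:transfer}
\end{align}
and the second inequality is strict for non-Gaussian $X$.

For (b), put $\epsilon=\sum_i\epsilon_i$ and $a_i=\sqrt{\epsilon_i/\epsilon}$, so that \eqref{eq:balance} holds. The subgradient assumption gives $L_{\epsilon_i}(X_i)=D_{X_i}(R)+\epsilon_iR$. Applying Theorem~\ref{th:epi} to the sources $X_i/a_i$ and using Lemma~\ref{lem:basic},
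\[
D_{\sum_iX_i}(R)+\epsilon R\ \ge\ L_\epsilon\Big(\sum_iX_i\Big)\ \ge\ \sum_ia_i^2L_\epsilon(X_i/a_i)=\sum_iL_{\epsilon_i}(X_i)=\sum_iD_{X_i}(R)+\epsilon R.
\]

\paragraph*{\bf Theorem \ref{th:clt}}
As above, we may assume $\E X=0$ and $\Cov X\succ0$. Apply Theorem~\ref{th:stam} to the summands $X_i/\sqrt n$. For sets of size $k$, take $\beta_A=\binom{n-1}{k-1}^{-1}$ and $u_A=2k/n$, and give the other sets weight zero. Then
\[
\sum_{A\ni i}\beta_A=1,\qquad\sum_A\beta_A=\frac nk,\qquad\sum_A\beta_Au_A^2=\frac{4k}n\le1.
\]
Each $S_A$ with $|A|=k$ has the law of $\sqrt{k/n}\,U_k$. By \eqref{eq:Vscale}, inequality \eqref{eq:stam} becomes $V_{U_n}(T)\succeq V_{U_k}(2T)$.

Theorem~\ref{th:compare} gives $L_\epsilon(U_n)\ge L_\epsilon(U_k)$. Equality requires $U_k$ to be Gaussian, and then $X$ is Gaussian by Cram\'er's theorem. The statements about $R_{U_n}$ follow as in \eqref{eq:transfer}.

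\section{Proof of Proposition \ref{prop:sym}}\label{app:sym}

We may assume $\E X=0$ and $\epsilon=2$.

\paragraph*{\bf Subadditivity}
For any jointly distributed sources $Y=(Y_1,\dots,Y_m)$, we claim that
\begin{align}
\ell(Y)\le\sum_{l=1}^m\ell(Y_l).\label{eq:subadd}
\end{align}
By Lemma~\ref{lem:basic}(c), it suffices to treat finitely supported $Y$. Let $f$ and $f_l$ be the functions of Appendix~\ref{app:lower} for $Y$ and $Y_l$, and put $g(z_1,\dots,z_m)=\prod_lf_l(z_l)$. Then $g$ is a positive combination of exponentials with real exponents, and $\int|g|^2d\nu=1$ on $\mathbb C^{md}$. By \eqref{eq:kernel}, the identity $e^{w_i}=1/f(y_i)$, and the Cauchy--Schwarz inequality,
\[
\E\frac{g(Y)}{f(Y)}=\int g\bar f\,d\nu\le1.
\]
Jensen's inequality gives $\E\log g(Y)\le\E\log f(Y)$. By \eqref{eq:fock}, this is \eqref{eq:subadd}.

\paragraph*{\bf Rotation}
Define weighted versions of the signed hypercube matrices of \cite{huang} by
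\[
A_0=(0),\qquad A_i=\begin{pmatrix}A_{i-1}&a_iI\\ a_iI&-A_{i-1}\end{pmatrix}.
\]
By induction, $A_i$ is symmetric and $A_i^2=(a_1^2+\dots+a_i^2)I$. Hence $A_n$ is orthogonal. Each of its rows contains the entries $\pm a_1,\dots,\pm a_n$ in distinct columns, and zeros elsewhere.

Let $m=2^n$, let $\mathbf X$ consist of $m$ independent copies of $X$, and put $Y=(A_n\otimes I)\mathbf X$. By the symmetry of $X$, each block $Y_l$ has the law of $\sum_ia_iX_i$. Since the blocks of $\mathbf X$ are independent, every self-coupling satisfies $I(\mathbf X;\mathbf X')\ge\sum_lI(\mathbf X_l;\mathbf X_l')$. Thus $\ell(\mathbf X)\ge m\,\ell(X)$. By Lemma~\ref{lem:basic}(b) and \eqref{eq:subadd},
\[
m\,\ell(X)\le\ell(\mathbf X)=\ell(Y)\le m\,\ell\Big(\sum_ia_iX_i\Big).
\]
The statement about the PR-RDPF follows as in \eqref{eq:transfer}.

\end{document}
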